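\documentclass[11pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hP}{\widehat{P}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[One-Sided Precise Deviations]{One-Sided Precise Deviations for the Ewens-Pitman Model and the Critical Point $\alpha=1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the precise deviation formulas for the number of types $K_n$ in the Ewens-Pitman model are inequalities at every sample size. When its combinatorial coefficient is kept exact, the local formula exceeds $\PP(K_n=k)$ for all $1\le k<n$ if and only if $\alpha\le\frac12$. Its extrapolation by one step lies below $\PP(K_n=k+1)$ for all $1\le k\le n/2$ if and only if $\alpha\ge\frac12$. The corresponding tail formula is an upper bound for every $\alpha\in(0,1)$ when $\theta\le0$, and it is one for $\theta>0$ after an explicit correction. All these bounds are asymptotically exact when $k/n$ is fixed.
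\end{abstract}

\maketitle

\section{Introduction}

The Ewens-Pitman model \cite{E,Pit} describes how a growing sample splits into types. It has two parameters, $\alpha\in(0,1)$ and $\theta>-\alpha$. If the first $n$ observations show $K_n=k$ types, the next one is of a new type with probability $(\theta+k\alpha)/(\theta+n)$. Let $G(z)=1-(1-z)^\alpha$ be the generating function of the Sibuya distribution. Then (see \cite[Chapter 3]{Pit} or \cite[Lemma 2.2]{PZ})
\begin{equation}\label{law}
\PP(K_n=k)=c_{n,k}\,[z^n]G(z)^k,\qquad
c_{n,k}=\frac{n!}{\alpha\,k!}\,\frac{(1+\theta/\alpha)_{k-1\uparrow1}}{(1+\theta)_{n-1\uparrow1}}.
\end{equation}

The typical order of $K_n$ is $n^\alpha$, and Dolera and Favaro \cite{DF} gave a rate of convergence on that scale. The large deviation principle is due to Feng and Hoppe \cite{FH}, and the moderate deviation principle to Favaro, Feng and Gao \cite{FFG}. Two recent papers go beyond logarithmic asymptotics. Bercu and Favaro \cite[Theorem 1.2]{BF} bound $\PP(K_n\ge nx)$ for every $n$, with the correct exponential rate. For fixed $x$ their bound is too large by a factor of order at least $\sqrt n$, and they suggest improving its prefactor. Peng and Zhou \cite{PZ} find the true prefactor by the saddle point method, but only in the limit $n\to\infty$.

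Peng and Zhou also observe that the rate function $I$ has curvature $I''(x)$ of order $x^{(2\alpha-1)/(1-\alpha)}$ near zero, and they interpret this as a phase transition at $\alpha=\frac12$. That observation involves two limits, $n\to\infty$ and then $x\to0$. Does the value $\frac12$ govern anything in finite samples? We show that it decides whether their local formula is an inequality.

\subsection{Notations}
The following conventions hold throughout.
\begin{itemize}
\item $(a)_{m\uparrow1}=a(a+1)\cdots(a+m-1)$ and $a^+=\max(a,0)$. The Laurent coefficient of $z^m$ in $f$ at the origin is $[z^m]f$.
\item $\HH=\{\im z>0\}$ and $\St=\{0<\im\xi<\pi\}$. Powers and logarithms are principal unless stated otherwise. Boundary values are taken from inside the domain.
\item For $x\in(0,1)$, $h(z)=\ln z-x\ln G(z)$, and $z(x)$ is the critical point of $h$ in $(0,1)$. We put $I(x)=h(z(x))$ and $w(x)=G(z(x))=e^{-I'(x)}$. The critical equation reads
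\begin{equation}\label{critical}
x\,z(x)\,G'(z(x))=w(x).
\end{equation}
\item Once $n$ and $k$ are given, $x=k/n$ and $w=w(k/n)$.
\end{itemize}

\subsection{Main Results}
For $1\le k<n$ define
\begin{equation}\label{approx}
\hP_n(k)=c_{n,k}\,\frac{e^{-nI(x)}}{z(x)\sqrt{2\pi n|h''(z(x))|}}.
\end{equation}
This is the local formula of \cite[Theorem 3.1]{PZ}, except that we keep $c_{n,k}$ instead of replacing it by its Stirling approximation.

\begin{theorem}[Local inequalities]\label{main_local}
Let $\alpha\in(0,1)$ and $\theta>-\alpha$.
\begin{itemize}
\item[(a)] The inequality
\begin{equation}\label{upper}
\PP(K_n=k)<\hP_n(k)
\end{equation}
holds for all integers $1\le k<n$ if and only if $\alpha\le\frac12$.
\item[(b)] The inequality
\begin{equation}\label{lower}
\PP(K_n=k+1)>\Big(1+\frac{\theta}{\alpha k}\Big)e^{-I'(x)}\,\hP_n(k)
\end{equation}
holds for all integers $n,k$ with $1\le k\le n/2$ if and only if $\alpha\ge\frac12$.
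\item[(c)] In both \eqref{upper} and \eqref{lower}, the ratio of the left side to the right side tends to $1$ as $n\to\infty$ with $k/n$ fixed. For $k=1$ and $n\to\infty$, both ratios are asymptotic to
\begin{equation}\label{blowup}
\frac{\sqrt{2\pi(1-\alpha)}}{\Gamma(1-\alpha)}\Big(\frac{n^\alpha}{\alpha}\Big)^{\frac{2\alpha-1}{2(1-\alpha)}}.
\end{equation}
\end{itemize}
\end{theorem}

Thus each inequality holds with the optimal constant $1$ on one side of the critical point, and with no constant at all on the other side. For the tail there is an upper bound on both sides.

\begin{theorem}[Global inequality]\label{main_global}
Let $\alpha\in(0,1)$ and $1\le k<n$. If $-\alpha<\theta\le0$, then
\begin{equation}\label{tail_neg}
\PP(K_n\ge k)<\frac{\hP_n(k)}{1-e^{-I'(x)}}.
\end{equation}
If $\theta>0$, then
\begin{equation}\label{tail_pos}
\PP(K_n\ge k)<\hP_n(k)\sum_{i=0}^\infty\frac{(k+\theta/\alpha)_{i\uparrow1}}{(k)_{i\uparrow1}}\,e^{-iI'(x)}.
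\end{equation}
In both cases the ratio of the two sides tends to $1$ as $n\to\infty$ with $k/n$ fixed.
\end{theorem}

The right side of \eqref{tail_neg} is the formula of \cite[Theorem 1.1]{PZ} at an integer level, again with the exact $c_{n,k}$. The series in \eqref{tail_pos} always converges, and it is at most $1/(1-(1+\frac{\theta}{\alpha k})w)$ when this denominator is positive. So Theorem \ref{main_global} replaces the prefactor in \cite{BF} by an asymptotically optimal one.

The guiding fact is Daniels' observation \cite{D2} that the saddle point formula is exact for the inverse Gaussian law, which is a tilted $\frac12$-stable law. The graph of its cumulant generating function is an arc of a parabola. We show that if one of our inequalities failed, some parabola would meet the complex graph of $h$ or $e^h$, in a suitable coordinate, at five points counted with multiplicity. We exclude this by counting sign changes on the boundary, a device familiar from the theory of Chebyshev systems \cite{KS}. The closest earlier result we know with a change of direction at $\frac12$ is Fourati's representation of the positive stable densities \cite{Fo1,Fo2}. It concerns the limit law, and we return to it in Section \ref{conclusion}.

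Section \ref{representation} reduces the theorems to pointwise inequalities along a contour, and Section \ref{comparison} gives the comparison with a parabola. Theorems \ref{main_local} and \ref{main_global} are proved in Sections \ref{local} and \ref{global}.

\section{Integral Representation along the Steepest Descent Contour}\label{representation}

Call $U:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is bounded, continuous and nondecreasing, and $\int_0^1U(u)u^{-2}du=\infty$. Let $dU$ be its Stieltjes measure, including an atom $U(0)$ at zero, and let $M=U(\infty)$. Put
\begin{equation}\label{L}
L_U(z)=-\int_{[0,\infty)}\ln(1-ze^{-u})\,dU(u)=\int_0^\infty\frac{z\,U(u)}{e^u-z}\,du,\qquad z\notin[1,\infty).
\end{equation}
Up to tilting and normalization, $e^{L_U}$ generates a generalized negative binomial convolution in the sense of Bondesson \cite{Bo}. We first record this representation for the Sibuya distribution.

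\begin{lemma}\label{sibuya}
The function $U_\alpha(u)=\frac1\pi\arg\big(1-(e^u-1)^\alpha e^{-\ii\pi\alpha}\big)$ is admissible with $M=1-\alpha$, and $G(z)=\alpha z\exp L_{U_\alpha}(z)$.
\end{lemma}

\begin{proof}
As $r$ increases from $0$ to $\infty$, $\arg(1-re^{-\ii\pi\alpha})$ increases from $0$ to $\pi(1-\alpha)$. Near zero, $U_\alpha(u)$ is of order $u^\alpha$. Hence $U_\alpha$ is admissible.

The function $G(z)/(\alpha z)$ is holomorphic and has no zeros off $[1,\infty)$. Let $L$ be its logarithm with $L(0)=0$. Then $L$ is continuous up to both sides of the cut and is $O(\ln|z|)$ at infinity. Since $G$ maps $\HH$ into $\HH$, we have $\im L=\arg G-\arg z$ there, so $\im L(e^u+\ii0)=\pi U_\alpha(u)$. Cauchy's formula for $L(z)/z$ gives
$$
L(z)=\frac z\pi\int_1^\infty\frac{\im L(y+\ii0)}{y(y-z)}\,dy=L_{U_\alpha}(z).\qedhere
$$
\end{proof}

Fix an admissible $U$ and an integer $j\ge1$, and set $F(z)=j\ln z-L_U(z)$. As in \cite{D1,Zol}, we integrate along a curve on which the exponent is real.

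\begin{lemma}\label{contour}
The function $F$ has exactly one critical point $z_0$ in $(0,1)$, and $F''(z_0)<0$. There is a smooth arc, continuously parametrized as $(z_t)_{t\ge0}$, such that $z_t\in\HH$ and $F(z_t)=F(z_0)+t$ for $t>0$. As $t\to\infty$, we have $|z_t|\to\infty$ and $\arg z_t\to\phi_*:=\pi M/(M+j)$.
\end{lemma}

\begin{proof}
Let $g(\xi)=F(e^\xi)$, so that
$$
g'(\xi)=j-\int\frac{e^\xi}{e^u-e^\xi}\,dU(u).
$$
On $(-\infty,0)$ we have $g''<0$, and by admissibility $g'$ decreases from $j$ to $-\infty$. This proves the first assertion.

On $\St$ we have $\im g'<0$. So, for $\phi\in(0,\pi)$, the function $a\mapsto\im g(a+\ii\phi)$ decreases from $j\phi$ to $j\phi-M(\pi-\phi)$, with negative derivative. For $\phi<\phi_*$ it has a unique zero $a(\phi)$, which is smooth in $\phi$. Since $\im g(a+\ii\phi_*)>0$ for every $a$, we have $a(\phi)\to\infty$ as $\phi\uparrow\phi_*$. The implicit function theorem, applied to $\phi^{-1}\im g(a+\ii\phi)$, extends $a$ smoothly to $\phi=0$ with $a(0)=\ln z_0$.

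The function $H(\phi)=g(a(\phi)+\ii\phi)$ is real, and $H'=(a'+\ii)g'\ne0$ on $(0,\phi_*)$. If $\phi_*/2\le\arg z\le\pi$, then $|1-ze^{-u}|\ge\sin(\phi_*/2)$ for all $u$, and therefore
\begin{equation}\label{decay}
|z^{-j}e^{L_U(z)}|\le C|z|^{-j}.
\end{equation}
Hence $H$ increases to $+\infty$, and we may take $t=H(\phi)-H(0)$ as the parameter.
\end{proof}

Let $\Phi$ be one of the four functions
$$
\ln z,\qquad G(z),\qquad-\ln(1-z),\qquad\ln\frac{G(z)}{1-G(z)}.
$$
Each maps $\HH$ into $\HH$ and is real with positive derivative on $(0,1)$. In each case $\Phi'$ is holomorphic off $\{0\}\cup[1,\infty)$, and $|\Phi(z)|+|z\Phi'(z)|=o(|z|)$ at infinity.

\begin{lemma}\label{reduction}
We have
\begin{equation}\label{exact}
[z^{j-1}]\,e^{L_U}\Phi'=\frac{e^{-F(z_0)}}\pi\int_0^\infty e^{-t}\im\Phi(z_t)\,dt.
\end{equation}
Consequently, if
\begin{equation}\label{pointwise}
F(z_t)-F(z_0)>\frac{|F''(z_0)|}{2\Phi'(z_0)^2}\big(\im\Phi(z_t)\big)^2\quad\text{for all }t>0,
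\end{equation}
then
\begin{equation}\label{integrated}
[z^{j-1}]\,e^{L_U}\Phi'<\frac{\Phi'(z_0)\,e^{-F(z_0)}}{\sqrt{2\pi|F''(z_0)|}}.
\end{equation}
The same implication holds with both inequalities reversed.
\end{lemma}

\begin{proof}
The coefficient equals $\frac1{2\pi\ii}\oint z^{-j}e^{L_U}\Phi'\,dz$. Choose the contour symmetric about the real axis. Let its upper half follow $z_t$ for $0\le t\le T$, and then the circle $|z|=|z_T|$ as far as the negative axis. By \eqref{decay}, the circular part contributes $o(1)$ as $T\to\infty$. By symmetry, the rest contributes
$$
\frac{e^{-F(z_0)}}\pi\int_0^Te^{-t}\,d\im\Phi(z_t).
$$
Integrate by parts. The boundary term $e^{-T}\im\Phi(z_T)$ tends to zero by \eqref{decay}, which proves \eqref{exact}.

Condition \eqref{pointwise} says that $\im\Phi(z_t)<\Phi'(z_0)\sqrt{2t/|F''(z_0)|}$. Both implications now follow from $\frac1\pi\int_0^\infty e^{-t}\sqrt{2t}\,dt=(2\pi)^{-1/2}$.
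\end{proof}

For the Ewens-Pitman model we take $U=kU_\alpha$ and $j=n-k$. Then $F=nh+k\ln\alpha$ and $z_0=z(x)$. Condition \eqref{pointwise} is unchanged when $F$ is replaced by $h$, and \eqref{integrated} becomes
\begin{equation}\label{integratedEP}
c_{n,k}\,[z^{n-1}]\,G^k\Phi'<z_0\Phi'(z_0)\,\hP_n(k).
\end{equation}

\section{Comparison with a Parabola}\label{comparison}

The first lemma says that five zeros force many sign changes on the boundary.

\begin{lemma}\label{orthogonality}
Let $f$ be holomorphic on $\HH$ and continuous on $\overline\HH$, apart from finitely many real points $a$ near which $f(y)=O(|y-a|^{-1/2})$. Suppose that $f$ extends holomorphically near some $y_0\in\R$ with a zero of order at least three there, and that $f(y_*)=0$ for some $y_*\in\HH$. Put
$$
\chi(y)=\sgn(y-y_0)\im f(y),\qquad y\in\R.
$$
Let $P\ne0$ be a real polynomial such that $P\chi\ge0$ a.e., and $Pf=O(|y|^{4-\delta})$ at infinity in $\overline\HH$ for some $\delta>0$. Then $\chi=0$ a.e.
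\end{lemma}

\begin{proof}
Let $Q(y)=(y-y_0)^3(y-y_*)(y-\overline{y_*})$. The function $Pf/Q$ is holomorphic on $\HH$ and near $y_0$, and it is $O(|y|^{-1-\delta})$ at infinity. By Cauchy's theorem its integral over $\R$ is zero. The imaginary part of this identity is $\int_\R P\chi/|Q|\,dy=0$.
\end{proof}

Next we construct the parabola.

\begin{lemma}\label{parabola}
Let $\xi_0\in\R$, $\xi_*\in\HH$ and $\sigma>0$. There is a function $q$, holomorphic on $\HH$ and near $\xi_0$ and continuous on $\overline\HH$, with the following properties.
\begin{itemize}
\item[(i)] $q(\xi)=\frac{\sigma^2}2(\xi-\xi_0)^2+O(|\xi-\xi_0|^3)$ near $\xi_0$, and $q(\xi_*)=-\frac{\sigma^2}2(\im\xi_*)^2$.
\item[(ii)] $\im q'>0$ on $\HH$.
\item[(iii)] $\sgn(u-\xi_0)\im q(u)=\sqrt{\ell(u)^+}$ on $\R$, for some affine function $\ell$.
\item[(iv)] Either $q(\xi)=O(|\xi|)$ at infinity, or $q$ is a real quadratic polynomial.
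\end{itemize}
\end{lemma}

\begin{proof}
Write $\xi_*=\xi_0+\varepsilon\phi^2+\ii\phi$ with $\phi>0$ and $\varepsilon\in\R$. Define
$$
v(\xi)=\frac{2(\xi-\xi_0)}{1+\sqrt{1-4\varepsilon(\xi-\xi_0)}},\qquad q=\frac{\sigma^2}2v^2.
$$
Then $v-\varepsilon v^2=\xi-\xi_0$, and the square root equals $1-2\varepsilon v$. At $\xi_*$ the square root is $1-2\ii\varepsilon\phi$, so $v(\xi_*)=\ii\phi$. This gives (i).

On $\HH$ we have $\re(1-2\varepsilon v)>0$ and $\im\xi=\im v\cdot\re(1-2\varepsilon v)$, so $\im v>0$. Hence $\im q'=\sigma^2\im v/|1-2\varepsilon v|^2>0$, which is (ii).

If $\varepsilon=0$, then $q$ is a real quadratic polynomial and we take $\ell=0$. If $\varepsilon\ne0$, then $q=\frac{\sigma^2}{2\varepsilon}(v-\xi+\xi_0)=O(|\xi|)$, and on $\R$
$$
\im v(u)=\frac{\sqrt{(4\varepsilon(u-\xi_0)-1)^+}}{2|\varepsilon|}.
$$
Where this is positive, $u-\xi_0$ has the sign of $\varepsilon$. This proves (iii) and (iv).
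\end{proof}

We say that $g$ has a \emph{saddle} $(\xi_0,\sigma)$ if it extends holomorphically near $\xi_0\in\R$, is real on the real axis there, and satisfies $g'(\xi_0)=0$ and $g''(\xi_0)=-\sigma^2<0$.

\begin{lemma}\label{strip}
Let $g$ be holomorphic on $\St$, with a saddle $(\xi_0,\sigma)$. Assume that $g(\xi)=O(|\xi|)$ at infinity, and that $g$ is continuous on $\overline\St$ apart from finitely many points where it grows at most logarithmically. Put $T(u)=\im g(u+\ii\pi)$ and $V(u)=-\im g(u)$. Assume one of the following.
\begin{itemize}
\item[(A)] $T$ is nondecreasing, $\xi_0<0$, and $V=0$ on $(-\infty,0)$. On $(0,\infty)$, $V\ge0$ and $V^2$ is concave.
\item[(B)] $V=0$ on $\R$, and $T$ is nondecreasing on each of $(-\infty,0)$ and $(0,\infty)$.
\end{itemize}
Let $(\xi_t)_{t>0}$ be a continuous path in $\St$ along which $g$ is real and tends to $+\infty$ as $t\to\infty$. Then
$$
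g(\xi_t)-g(\xi_0)>\frac{\sigma^2}2(\im\xi_t)^2\quad\text{for all }t>0.
$$
\end{lemma}

\begin{proof}
The inequality holds for large $t$, since $0<\im\xi_t<\pi$. If it fails somewhere, then equality holds at some point $\xi_*$ of the path. Take $q$ from Lemma \ref{parabola} and set
$$
f(y)=g(\ln y)-g(\xi_0)+q(\ln y),\qquad y\in\HH.
$$
By (i), $f$ has a zero of order at least three at $y_0=e^{\xi_0}$ and vanishes at $y_*=e^{\xi_*}$. It is $O(\ln^2|y|)$ at $0$ and at $\infty$. So Lemma \ref{orthogonality} applies with polynomials of degree at most three. By (iii),
$$
\chi(-e^u)=-T(u)-\im q(u+\ii\pi),\qquad\chi(e^u)=\sqrt{\ell(u)^+}-V(u).
$$

In case (A), property (ii) shows that $\chi(y)$ is strictly increasing for $y<0$. The set of $y>0$ with $\chi(y)<0$ is an interval, because $V^2-\ell^+$ is concave on $(0,\infty)$. In case (B), $\chi$ is strictly increasing on each of $(-\infty,-1)$ and $(-1,0)$, and it is nonnegative on $(0,\infty)$.

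In both cases $\R$ splits into four consecutive intervals, some possibly empty, on which $\chi$ is successively $\le0$, $\ge0$, $\le0$ and $\ge0$. Hence $P\chi\ge0$ for some real polynomial $P\neq0$ of degree at most three. Lemma \ref{orthogonality} gives $\chi=0$ a.e., which contradicts strict monotonicity on $(-\infty,-1)$.
\end{proof}

On the half-plane, convexity of $V^2$ gives the opposite inequality.

\begin{lemma}\label{halfplane}
Let $g$ be holomorphic on $\HH$ and continuous on $\overline\HH$, with a saddle $(\xi_0,\sigma)$, and let $g(\xi)=O(|\xi|^{2-\delta})$ at infinity for some $\delta\in(0,1]$. Put $V(u)=-\sgn(u-\xi_0)\im g(u)$. Assume that $V\ge0$, and that $V^2$ is convex on $\R$ and is not the positive part of an affine function.

Let $(\xi_t)_{t>0}$ be a continuous path in $\HH$ along which $g$ is real. Assume that $|\xi_t|\to\infty$ and that $\arg\xi_t$ has a limit in $(0,\pi)$ as $t\to\infty$. Then
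$$
g(\xi_t)-g(\xi_0)<\frac{\sigma^2}2(\im\xi_t)^2\quad\text{for all }t>0.
$$
\end{lemma}

\begin{proof}
The growth condition gives the inequality for large $t$. Suppose that equality holds at a point $\xi_*$ of the path, and apply Lemma \ref{orthogonality} to $f=g-g(\xi_0)+q$. Now $\chi=\sqrt{\ell^+}-V$, and $\{\chi>0\}=\{\ell>V^2\}$ is an interval. If $q=O(|\xi|)$, we may therefore choose $P$ of degree at most two. If $q$ is a real quadratic polynomial, then $\chi\le0$ and we choose $P=-1$. In either case the growth condition of Lemma \ref{orthogonality} holds. We obtain $V^2=\ell^+$, which was excluded.
\end{proof}

\section{Local Inequalities}\label{local}

We begin with a general condition under which Hayman's saddle point formula \cite{Ha} bounds every coefficient from above.

\begin{theorem}\label{general}
Let $U:[0,\infty)\to[0,\infty)$ be bounded, continuous and not identically zero, and suppose that $U^2$ is concave. Then $U$ is admissible. For every $j\ge1$, with $F$ and $z_0$ as in Lemma \ref{contour},
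$$
[z^j]\,e^{L_U(z)}<\frac{e^{L_U(z_0)}}{z_0^{j+1}\sqrt{2\pi|F''(z_0)|}}.
$$
\end{theorem}

\begin{proof}
A nonnegative concave function on $[0,\infty)$ is nondecreasing. Also $U(u)\ge U(1)\sqrt u$ on $[0,1]$, with $U(1)>0$. So $U$ is admissible. Consider
$$
g(\xi)=F(e^\xi)=j\xi+\int\ln(1-e^{\xi-u})\,dU(u).
$$
On $\overline\St$ the integrand is bounded in modulus by $C(1+|\xi|)+(\ln\frac1{|\xi-u|})^+$. Since $U$ is concave, $dU$ has a density at most $M/u$ on $(0,\infty)$. It follows that $g$ is continuous on $\overline\St\setminus\{0\}$ and is $O(|\xi|)$ at infinity. Splitting the integral according to whether $|\xi-u|\le|\xi|/2$ shows that $g(\xi)=O(\ln\frac1{|\xi|})$ near zero.

The boundary data are $T=j\pi$, $V=0$ on $(-\infty,0)$, and $V=\pi U$ on $(0,\infty)$. The saddle is given by $\xi_0=\ln z_0$ and $\sigma^2=z_0^2|F''(z_0)|$. Lemma \ref{strip}(A), applied to $\xi_t=\ln z_t$, gives \eqref{pointwise} for $\Phi=\ln z$. The assertion is then \eqref{integrated}.
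\end{proof}

Since $U_\alpha(u)^2$ is of order $u^{2\alpha}$ near zero, it can be concave only if $\alpha\le\frac12$. This turns out to be the only obstruction.

\begin{lemma}\label{concavity}
If $\alpha\le\frac12$, then $U_\alpha^2$ is concave on $[0,\infty)$.
\end{lemma}

\begin{proof}
Put $p=1/\alpha\ge2$ and $r=(e^u-1)^\alpha$. Write $1-re^{-\ii\pi\alpha}=De^{\ii\psi}$ with $D>0$ and $\psi=\pi U_\alpha(u)$. From $d\psi/dr=D^{-2}\sin\pi\alpha$ and $u=\ln(1+r^p)$ we get
$$
\frac{d\psi^2}{du}=\frac{2\sin\pi\alpha}p\cdot\frac{\psi\,(1+r^p)}{D^2r^{p-1}},\qquad
r\frac d{dr}\ln\frac{d\psi^2}{du}=\frac{r\sin\pi\alpha}{D^2\psi}+\frac{1-r^2}{D^2}-\frac p{1+r^p}.
$$
Now $r\sin\pi\alpha=D\sin\psi\le D\psi$. With $X=pD$, it is therefore enough to prove
\begin{equation}\label{elementary}
\frac{X^2}{1+r^p}\ge X+p(1-r^2).
\end{equation}
Here $X^2=p^2(1-r)^2+cr$, where $c=4p^2\sin^2\frac\pi{2p}\in[8,\pi^2]$.

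\emph{Case $r\le1$.} Put $d=(p-2)(1-r)\ge0$. Then
$$
X^2\ge4(1+r^2)+4d(1-r)+d^2,\qquad r^p\le r^2e^{-d}\le\frac{r^2}{1+d},
$$
and $p(1-r^2)=2(1-r^2)+d(1+r)$. Since $X\le1+X^2/4$, inequality \eqref{elementary} follows from
$$
\big(4(1+r^2)+4d(1-r)+d^2\big)(3+3d-r^2)\ge4(1+d+r^2)\big(3-2r^2+d(1+r)\big).
$$
The left side minus the right side equals
$$
4r^2(1+r^2)+d\big[3(d-r)^2+8(1-r)^2+r^2+d(1-r)(11+r)\big]\ge0.
$$

\emph{Case $r\ge1$.} Put $y=p(r-1)$, so that $r^p\le e^y$. We must show that
$$
X-\frac{X^2}{1+r^p}\le y(1+r).
$$
If $y\le\frac12$, then $1+r^p\le1+\sqrt e<\sqrt8\le X$, and the left side is negative. If $\frac12\le y\le2$, the left side is at most $(1+e^y)/4$. This convex function is less than $2y$ at both endpoints, hence on the whole interval. If $y\ge2$, then $X^2\le y^2+\pi^2r\le y^2(1+3r)\le y^2(1+r)^2$.
\end{proof}

For $\alpha\ge\frac12$ we use $G(z)$ as the coordinate and $e^h$ in place of $h$.

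\begin{lemma}\label{reverse}
If $\alpha\ge\frac12$ and $x=k/n\le\frac12$, then the reverse of \eqref{pointwise} holds for $U=kU_\alpha$, $j=n-k$ and $\Phi=G$.
\end{lemma}

\begin{proof}
Put $p=1/\alpha\in(1,2]$ and $g(\xi)=\xi^{-x}(1-(1-\xi)^p)$. Then $g(G(z))=e^{h(z)}$ on $\HH\cup(0,1)$. The function $g$ is continuous on $\overline\HH$ and is $O(|\xi|^{p-x})$ at infinity, where $p-x<2$. It has a saddle with $\xi_0=w$ and $\sigma^2=e^{I(x)}|h''(z_0)|/G'(z_0)^2$. The function $V$ of Lemma \ref{halfplane} is
$$
V(u)=\begin{cases}
\sin(\pi x)\,|u|^{-x}\big((1+|u|)^p-1\big),&u<0,\\
0,&0\le u\le1,\\
|\sin(\pi p)|\,u^{-x}(u-1)^p,&u>1.
\end{cases}
$$

On $(1,\infty)$, $V^2$ is a nonnegative multiple of $[(u-1)^{\gamma+1}u^{-\gamma}]^{2p-2x}$, where $\gamma=x/(p-x)$. The bracket has second derivative $\gamma(\gamma+1)(u-1)^{\gamma-1}u^{-\gamma-2}>0$, and $2p-2x>1$. So $V^2$ is convex there.

For $s>0$,
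$$
V(-s)^2=p^2\sin^2(\pi x)\int_0^1\!\!\int_0^1s^{2-2x}(1+as)^{p-1}(1+bs)^{p-1}\,da\,db.
$$
Let $W(s)$ be the integrand and $\lambda=sW'/W$. Then $\lambda$ is nondecreasing and $\lambda\ge2-2x\ge1$. Hence $s^2W''/W=\lambda^2-\lambda+s\lambda'\ge0$, and $V^2$ is convex on $(-\infty,0)$. Being continuous, nonnegative and zero on $[0,1]$, it is convex on $\R$. It grows faster than linearly at $-\infty$, so it is not the positive part of an affine function.

Let $\xi_t=G(z_t)$. Then $|\xi_t|\to\infty$. Since $h(z_t)$ is real,
$$
\arg\xi_t=\frac{\arg z_t}x\longrightarrow\frac{\pi(1-\alpha)}{1-\alpha x}\in(0,\pi).
$$
Lemma \ref{halfplane} now gives
$$
h(z_t)-I(x)\le e^{h(z_t)-I(x)}-1<\frac{|h''(z_0)|}{2G'(z_0)^2}\big(\im G(z_t)\big)^2.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main_local}]
For $\alpha\le\frac12$, inequality \eqref{upper} is Theorem \ref{general} with $U=kU_\alpha$ and $j=n-k$. That theorem applies by Lemma \ref{concavity}.

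For $\alpha\ge\frac12$ and $k\le n/2$, Lemma \ref{reverse} gives the reverse of \eqref{integratedEP} with $\Phi=G$. By \eqref{critical} this reads
$$
c_{n,k}\,\frac n{k+1}\,[z^n]G^{k+1}>\frac nk\,w\,\hP_n(k).
$$
Since $c_{n,k+1}/c_{n,k}=(k+\theta/\alpha)/(k+1)$, we obtain \eqref{lower}.

Next fix a rational $x\in(0,1)$. Let $Y_1,Y_2,\dots$ be independent with generating function $z\mapsto G(z_0z)/w$. They have span $1$, mean $1/x$ and variance $z_0^2|h''(z_0)|/x$, and
\begin{equation}\label{tilt}
[z^n]G^{k+i}=w^{k+i}z_0^{-n}\,\PP(Y_1+\dots+Y_{k+i}=n).
\end{equation}
By the lattice local central limit theorem, for each fixed $i\ge0$,
\begin{equation}\label{sharp}
\PP(K_n=k+i)\sim w^i\hP_n(k)\qquad(n\to\infty,\ k=nx).
\end{equation}
This proves the first assertion of (c).

Finally, \eqref{critical} can be written as $(1-z_0)^{1-\alpha}=\alpha xz_0/G(z_0)$, and $\alpha z\le G(z)\le z$ on $(0,1)$. As $x\to0$ we obtain, as in \cite[Section 3]{PZ},
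\begin{equation}\label{smallx}
1-z_0\sim(\alpha x)^{\frac1{1-\alpha}},\qquad
|h''(z_0)|\sim\frac{1-\alpha}{1-z_0},\qquad
I(x)\sim\frac{1-\alpha}\alpha(1-z_0).
\end{equation}
For $x=1/n$ this gives $nI(x)\to0$, $w\to1$ and
$$
\frac{\hP_n(1)}{c_{n,1}}\sim\frac{(\alpha/n)^{\frac1{2(1-\alpha)}}}{\sqrt{2\pi(1-\alpha)n}}.
$$
On the other hand $[z^n]G\sim\alpha n^{-1-\alpha}/\Gamma(1-\alpha)$, and $[z^n]G^2=2[z^n]G+O(n^{-1-2\alpha})$. This proves \eqref{blowup}. That expression tends to $\infty$ if $\alpha>\frac12$ and to $0$ if $\alpha<\frac12$, which proves the ``only if'' parts of (a) and (b).
\end{proof}

\begin{rmk}
(1) For $\alpha>\frac12$, inequality \eqref{upper} also fails in the large deviation regime. For fixed rational $x$, the local Edgeworth expansion \cite[Chapter VII]{Pe} applied to \eqref{tilt} gives
$$
\frac{\PP(K_n=k)}{\hP_n(k)}=1+\frac1n\Big(\frac{\kappa_4}{8\kappa_2^2}-\frac{5\kappa_3^2}{24\kappa_2^3}\Big)+o\Big(\frac1n\Big),
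\qquad\kappa_m=x\,(z\partial_z)^m\ln G\big|_{z=z_0}.
$$
As $x\to0$ we have $\kappa_m\sim x\alpha(1-\alpha)_{m-1\uparrow1}(1-z_0)^{\alpha-m}$. So the coefficient of $1/n$ is asymptotic to $(2-\alpha)(2\alpha-1)/(24\alpha I(x))$, which is positive.

(2) Some restriction on $k$ is needed in \eqref{lower}, although we do not claim that $n/2$ is the best one. For $k=n-1$, the sum $\sum_{l\le n}(Y_l-1)$ is asymptotically Poisson with mean $1$, and the ratio of the two sides tends to $\sqrt{2\pi}/e<1$.
\end{rmk}

\section{Global Inequalities}\label{global}

We first treat $\theta=0$, where the tail is itself a coefficient of the form in \eqref{integratedEP}. A superscript $0$ refers to this value of $\theta$.

\begin{lemma}\label{tailzero}
For all $\alpha\in(0,1)$ and $1\le k<n$,
\begin{align}
\PP^0(K_n>k)&<\frac w{1-w}\,\hP^0_n(k)=\frac{e^{-nI(x)}}{\sqrt{2\pi nB(x)}},\label{strict_tail}\\
\PP^0(K_n\ge k)&<\frac1{1-w}\,\hP^0_n(k),\label{weak_tail}
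\end{align}
where $B(x)=(1-z(x))^2|h''(z(x))|$.
\end{lemma}

\begin{proof}
Since $c^0_{n,m}=n/(\alpha m)$, formula \eqref{law} becomes $\PP^0(K_n=m)=\frac1\alpha[z^{n-1}]G^{m-1}G'$. Let $\Phi_1=-\ln(1-z)$ and $\Phi_2=\ln\frac G{1-G}$. Summing the geometric series gives
$$
\PP^0(K_n>k)=[z^{n-1}]G^k\Phi_1',\qquad\PP^0(K_n\ge k)=\frac1\alpha[z^{n-1}]G^k\Phi_2'.
$$
By \eqref{critical},
$$
z_0\Phi_1'(z_0)=\frac{z_0}{1-z_0}=\frac{c^0_{n,k}\,w}{1-w},\qquad\frac1\alpha z_0\Phi_2'(z_0)=\frac{c^0_{n,k}}{1-w}.
$$
This proves the equality in \eqref{strict_tail}. It also shows that the two inequalities are \eqref{integratedEP} for $\Phi_1$ and $\Phi_2$.

For $\Phi_1$, take $g(\xi)=\ln(1-e^\xi)-x\ln(1-e^{\alpha\xi})$ on $\St$ and $\xi_t=\ln(1-\overline{z_t})$. Then $g(\xi_t)=h(z_t)$ and $\im\xi_t=\im\Phi_1(z_t)$. The saddle is at $\xi_0=\ln(1-z_0)<0$, with $\sigma^2=B(x)$. The function $g$ is $O(|\xi|)$ at infinity, and its only singularity in $\overline\St$ is a logarithmic one at zero. We have $V=0$ on $(-\infty,0)$ and $V=(1-x)\pi$ on $(0,\infty)$, and $T(u)=x\arg(1-e^{\alpha u}e^{-\ii\pi\alpha})$ is increasing. Lemma \ref{strip}(A) gives \eqref{pointwise}, and hence \eqref{strict_tail}.

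If $\alpha\le\frac12$, we obtain \eqref{weak_tail} by adding \eqref{upper} and \eqref{strict_tail}. So let $p=1/\alpha\in(1,2)$. Because $p<2$, the function $Z(\omega)=1-(1-\omega)^p$ has no zero in $\overline\HH$ other than $0$. Let $\ln Z$ be its logarithm on $\HH$ that is real on $(0,1)$, and put
$$
g(\xi)=\ln Z(\omega)-x\ln\omega,\qquad\omega=\frac1{1+e^{-\xi}},\quad\xi\in\St.
$$
The function $\Phi_2$ maps $\HH$ into $\St$, and $g\circ\Phi_2=h$. The function $g$ is real on $\R$ and is $O(|\xi|)$ at infinity. Its only singularity in $\overline\St$ is a logarithmic one at $\ii\pi$.

On the upper edge of the strip, $\omega=1/(1-e^{-u})$. For $u<0$ we have $\omega<0$ and $T(u)=(1-x)\pi$. As $u$ increases from $0$ to $\infty$, $\omega$ decreases from $\infty$ to $1$. Then $Z=1-(\omega-1)^pe^{-\ii\pi p}$ moves towards $1$ along a ray in the lower half-plane, so $T(u)=\arg Z$ increases from $-(p-1)\pi$ to $0$. Lemma \ref{strip}(B), applied to $\xi_t=\Phi_2(z_t)$, gives \eqref{pointwise} for $\Phi_2$, and hence \eqref{weak_tail}.
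\end{proof}

To pass to $\theta>0$ we need to compare these bounds at different levels.

\begin{lemma}\label{monotone}
The functions $I'$ and $B$ are increasing on $(0,1)$.
\end{lemma}

\begin{proof}
Put $z=1-e^{-s}$ and $m(s)=\alpha(e^s-1)/(e^{\alpha s}-1)$. Then $dh/ds=(1-x\,m(s))/(e^s-1)$. At the critical point,
$$
x=\frac1{m(s)},\qquad I'(x)=-\ln(1-e^{-\alpha s}),\qquad B(x)=-\frac{d^2h}{ds^2}=\frac{m'(s)}{m(s)(e^s-1)}.
$$
Moreover $m'(s)/m(s)=\int_\alpha^1b'(as)\,da$, where
$$
b(s)=\frac s{1-e^{-s}}=1+\frac s2+\sum_{l\ge1}\frac{2s^2}{s^2+4\pi^2l^2}.
$$
For $s>0$ the series gives $b'\ge\frac12$ and $b''\le\sum_l(\pi l)^{-2}=\frac16$. So $m$ is increasing, and the logarithmic derivative of $m'/m$ is at most $\frac13$. That of $e^s-1$ exceeds $1$. Hence $x$, $I'$ and $B$ are all decreasing functions of $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main_global}]
We claim that
\begin{equation}\label{geometric}
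\PP^0(K_n\ge k+i)<\frac{w^i}{1-w}\,\hP_n^0(k)\quad\text{for all }i\ge0.
\end{equation}
For $i=0$ this is \eqref{weak_tail}, and for $k+i>n$ it is trivial. Otherwise, apply \eqref{strict_tail} at the level $x'=(k+i-1)/n$. Lemma \ref{monotone} gives $B(x')\ge B(x)$ and $nI(x')\ge nI(x)+(i-1)I'(x)$, which proves the claim.

We now use the standard change of measure in $\theta$, as in \cite{BF}. Let $r_m=c_{n,m}/c^0_{n,m}$ for $m\ge1$. Then
$$
\PP(K_n=m)=r_m\PP^0(K_n=m),\qquad\hP_n(k)=r_k\hP^0_n(k),\qquad\frac{r_{m+1}}{r_m}=1+\frac\theta{\alpha m}.
$$
If $\theta\le0$, then $r_m$ is nonincreasing, and \eqref{tail_neg} follows from \eqref{weak_tail}. If $\theta>0$, then $r_m$ is increasing and grows polynomially. Summation by parts and \eqref{geometric} give
\begin{align*}
\PP(K_n\ge k)&=r_k\PP^0(K_n\ge k)+\sum_{i\ge1}(r_{k+i}-r_{k+i-1})\PP^0(K_n\ge k+i)\\
&<\frac{\hP^0_n(k)}{1-w}\Big(r_k+\sum_{i\ge1}(r_{k+i}-r_{k+i-1})w^i\Big)=\hP_n(k)\sum_{i\ge0}\frac{r_{k+i}}{r_k}w^i,
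\end{align*}
which is \eqref{tail_pos}.

For fixed $x$ and $n\to\infty$, the right sides of \eqref{tail_neg} and \eqref{tail_pos} are asymptotic to $\hP_n(k)/(1-w)$. The matching lower bound follows from \eqref{sharp} and Fatou's lemma.
\end{proof}

\begin{rmk}
No positive $\theta$ satisfies \eqref{tail_neg} for all $\alpha$. Indeed, for $k=1$ its left side equals $1$. By \eqref{smallx} its right side is of order $n^{\frac\alpha{2(1-\alpha)}-\theta}$, which tends to zero when $\theta>\frac\alpha{2(1-\alpha)}$.
\end{rmk}

\section{Concluding Remarks}\label{conclusion}

Because Theorem \ref{main_local} has no error term, it passes to the fluctuation scale. Let $f_\alpha$ be the positive stable density with Laplace transform $e^{-\lambda^\alpha}$. Its saddle point approximation is
$$
\widehat f_\alpha(s)=\frac{\alpha^{\frac1{2(1-\alpha)}}}{\sqrt{2\pi(1-\alpha)}}\,s^{-\frac{2-\alpha}{2(1-\alpha)}}\exp\Big\{-(1-\alpha)\Big(\frac\alpha s\Big)^{\frac\alpha{1-\alpha}}\Big\}.
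$$

\begin{corollary}
For all $s>0$, we have $f_\alpha(s)\le\widehat f_\alpha(s)$ if $\alpha\le\frac12$, and $f_\alpha(s)\ge\widehat f_\alpha(s)$ if $\alpha\ge\frac12$.
\end{corollary}

\begin{proof}
Let $k\to\infty$ and $n=\lceil sk^{1/\alpha}\rceil$. The Sibuya distribution has span $1$, and $G(e^{-\lambda k^{-1/\alpha}})^k\to e^{-\lambda^\alpha}$. By Gnedenko's local limit theorem \cite[Theorem 4.2.1]{IL}, both $k^{1/\alpha}[z^n]G^k$ and $k^{1/\alpha}[z^n]G^{k+1}$ tend to $f_\alpha(s)$. By \eqref{smallx}, $k^{1/\alpha}\hP_n(k)/c_{n,k}\to\widehat f_\alpha(s)$ and $w\to1$. Now take the limit in \eqref{upper} and \eqref{lower}.
\end{proof}

At $\alpha=\frac12$ this is the exactness noted by Daniels \cite{D2}. For $\alpha\ge\frac13$ the corollary can also be read off from Fourati's representation \cite[Theorem 9.3 and Remark 10.1]{Fo1}; see also \cite{Fo2}. We are not aware of an earlier proof for $\alpha<\frac13$.

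Theorem \ref{general} also covers the Ewens model. As $\alpha\to0$, we have $G(z)/\alpha\to-\ln(1-z)$ and
$$
U_\alpha(u)\to U_0(u)=\frac1\pi\arg\big(\ii\pi-\ln(e^u-1)\big).
$$
By Lemma \ref{concavity}, $U_0^2$ is concave. By dominated convergence in \eqref{L}, $-\ln(1-z)=z\exp L_{U_0}(z)$. Therefore the unsigned Stirling numbers of the first kind satisfy
$$
\genfrac{[}{]}{0pt}{}{n}{k}=\frac{n!}{k!}[z^n]\big(-\ln(1-z)\big)^k<\frac{n!}{k!}\,\frac{e^{-nh_0(z_0)}}{z_0\sqrt{2\pi n|h_0''(z_0)|}}\qquad(1\le k<n),
$$
where $h_0(z)=\ln z-\frac kn\ln(-\ln(1-z))$ and $z_0$ is its critical point in $(0,1)$. Saddle point estimates for these numbers are classical as asymptotic statements (see, for example, \cite{Te}). The estimate above is an upper bound for all $1\le k<n$.

\end{document}
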